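# Functional Inequality Constrained Minimax Problems over Univariate Polynomials in Nearly Linear Arithmetic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider convex minimax problems with functional inequality constraints whose unknowns are polynomials of degree less than $n$ in the index variable. The index set lies in $[-1,1]$ and consists of $k$ intervals and finitely many points. The cost and constraint functions are largest eigenvalues of matrices that are affine in the values of the unknowns, with piecewise polynomial data on $N$ cells. When the number of unknown polynomials, the matrix size and the degree of the data are fixed, such a problem is solved to additive accuracy $\varepsilon$, on the whole index set, in $(kn+N)L^{O(1)}$ deterministic real arithmetic operations. Here $L$ is logarithmic in $n$, $N$, $1/\varepsilon$, the reciprocal spacing of the breakpoints, and a bound for the data and a solution on the index set. The method approximates the problem by an optimal control problem of polylogarithmic state dimension, in which the index plays the role of time. Best uniform polynomial approximation and constrained $H_\infty$ design with finite impulse responses are given as examples.

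**Keywords**—Minimax, Functional inequality constraints, Chebyshev approximation, Interior point methods, Computational complexity.

## 1. INTRODUCTION

The subject of this paper is the problem

$$\min_x\ F(x):=\max_{y\in\Omega}f(x,y)+\sum_{y\in\Omega_0}g(x,y)\tag{1a}$$

$$\text{subject to:}\quad h(x,y)\le0,\qquad\forall\,y\in\Omega,\tag{1b}$$

where $x=(x_1,\dots,x_d)$ and $x_j$ is a real polynomial in $y$ of degree less than $n_j\le n$. The minimax problem proper is the case $g=0$. We write $\|\cdot\|_J$ for the supremum norm on a set $J$, using the spectral norm for matrices.

**ASSUMPTION (A1).** *The set $\Omega\subset[-1,1]$ is a union of $N$ distinct cells, each a point or a closed interval. The intervals have disjoint interiors, and their union has $k\ge0$ components, called bands. The point cells form $\Omega_0$. Distinct endpoints of cells are at least $\Delta\in(0,1]$ apart.*

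**ASSUMPTION (A2).** *On each cell, each of $f,g,h$ has the form*

$$\lambda_{\max}\Big(A_0(y)+\sum_{j=1}^d x_j(y)A_j(y)\Big),\tag{2}$$

*where the $A_j$ are given Hermitian $m\times m$ matrix polynomials of degree at most $q$, bounded on the cell by $R\ge1$.*

**ASSUMPTION (A3).** *The set $\Im$ of feasible $x$ with $\|x_j\|_\Omega\le R$ for all $j$ is nonempty.*

Let $F^\star=\min_\Im F$. The data may jump between cells, and maxima and constraints then refer to every cell. Absolute values, moduli and largest singular values of affine expressions have the form (2). Several constraints are combined by using block diagonal matrices.

Jiang, Teo and Yan [1] sought an efficient method for constrained minimax problems with a one-dimensional index set. They observed that standard methods deteriorate when this set is large or continuous. Their motivation was constrained $H_\infty$ control [2], and their first example was best uniform polynomial approximation. Their procedure accepts general differentiable data and locates the smallest zero of an auxiliary function defined by an integral penalty. No bound on its total work is given.

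For the convex problems (1), several other approaches are available. The Remez algorithm is effective for scalar approximation [3], but we know of no nearly linear worst-case bound for it. First-order methods such as [4] have a cost polynomial in $1/\varepsilon$.

On an interval, the problem can be written as a semidefinite program. Structured interior point methods then take $O(\sqrt n\log(1/\varepsilon))$ iterations of cost $O(n^3)$ each [5,6], and fast matrix multiplication brings the total to about $n^{2.87}$ [7]. These methods also allow arbitrary linear constraints on the coefficients, which (1) does not. For real scalar data on $N$ points, one obtains a linear program with Hankel Newton systems, and fast solvers [8] give a total of about $N^{3/2}$. To our knowledge, these are the best earlier bounds with polylogarithmic dependence on $1/\varepsilon$.

In this paper, both exponents are reduced to one. For $0<\varepsilon\le1/2$, put

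$$L=\log\frac{2nNmd(q+1)R}{\Delta\varepsilon}.$$

Under (A1)–(A3), Theorem 4 gives $\hat x$ with $F(\hat x)\le F^\star+\varepsilon$ and $h(\hat x,\cdot)\le\varepsilon$ on all of $\Omega$, in

$$(kn+N)\,\big(md(q+1)L\big)^{O(1)}\tag{3}$$

operations. We count exact real arithmetic operations, comparisons, and evaluations of $\sqrt{\ }$, $\exp$, $\log$ and $\cos$. No bound on bit complexity is claimed.

The bound $R$ is required only on $\Omega$. This matters because a polynomial bounded on several bands, or on an equally spaced grid, can have coefficients exponentially large in $n$.

The proof has three parts. We first find interpolation nodes that are sufficiently well conditioned on $\Omega$. We then show that sampled polynomials are, to high accuracy, the trajectories of a linear system with few states. Finally, we solve the resulting control problem by an interior point method that updates few stages in a typical iteration.

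Several ingredients are known. Fast multipole interpolation is due to Dutt, Gu and Rokhlin [11], and summation on the line by exponentials to Yarvin and Rokhlin [12]. The intermediate quantities of such algorithms were used as extra unknowns in linear systems in [13]. Improving a basis by exchanges appears in [14]. Nearly linear randomized algorithms for programs of small treewidth are due to Dong, Lee and Ye [9] and, for semidefinite programs, to Gu and Song [10]. Section 3 is a self-contained deterministic variant of those algorithms, and it borrows the lazy updates and dyadic schedule of [15,16]. The main new contribution is the reduction of (1) to a program of small width, including the choice of nodes in nearly linear time.

## 2. AN APPROXIMATE PROBLEM OF SMALL WIDTH

An affine set of sequences $(u_1,\dots,u_M)$ is said to have *width* $\tau$ if $\dim u_i\le\tau$ and the set consists of those sequences for which there are states $s_0,\dots,s_M\in\mathbb R^\tau$ with

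$$(s_{i-1},u_i,s_i)\in E_i,\qquad i=1,\dots,M.\tag{4}$$

Each $E_i$ is an affine space given by $O(\tau)$ equations. We call $i$ a *stage*.

We begin by refining the cells. Split the interval cells at the points of $\Omega_0$. Then scale each band to $[-1,1]$, and bisect its cells until each has centre $c$ and half-length $r$ satisfying

$$r\le\max\{\sqrt{1-c^2}/n,\ 1/n^2\}.\tag{5}$$

By Jensen's inequality, a cell that is bisected has measure greater than $2/n$ with respect to $dy/\sqrt{1-y^2}$. Hence each band has $O(n)$ bisections in each of $O(\log2n)$ generations. This leaves $O(N+kn\log2n)$ cells, and the intervals among them have unscaled length at least $\Delta/(2n^2)$.

Let $Z$ consist of $\Omega_0$ and the $D$ Chebyshev zeros of each refined interval $J$. Distinct points of $Z$ are at least $\Delta/(8n^2D^2)$ apart. Let $I_J$ denote interpolation at the $D$ points of $J$. Its norm is at most $D$.

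**LEMMA 1.** *Let $D>q$ and $62D\,3^{q-D}\le\delta\le1/2$. Let $p$ be a polynomial of degree less than $n$, and $A$ a matrix polynomial of degree at most $q$. Then*

(a) *$\|Ap-I_J(Ap)\|_J\le\delta\|A\|_J\|p\|_\Omega$ for every refined interval $J$;*

(b) *$\|p\|_\Omega\le2D\|p\|_Z$.*

**PROOF.** Work in the scaled band, and let $z=c+\zeta=\cos(\vartheta+i\psi)$ with $|\zeta|\le3r$. The triangle inequality and $\sqrt{a^2+b}\le a+b/(2a)$ give

$$\cosh\psi-1=\frac{|z-1|+|z+1|}{2}-1\le\min\Big\{|\zeta|,\ \frac{|\zeta|^2}{2(1-c^2)}\Big\}\le\frac9{2n^2}.$$

Thus $|\psi|\le3/n$, and Bernstein's inequality for ellipses yields $|p(z)|\le e^3\|p\|_\Omega$. By Cauchy's estimates, the Taylor polynomial $p_0$ of $p$ at $c$ of degree $D-q-1$ satisfies $\|p-p_0\|_J\le31\cdot3^{q-D}\|p\|_\Omega$. Since $I_J$ reproduces $Ap_0$, (a) follows. Taking $A=1$ gives $\|p\|_\Omega\le D\|p\|_Z+\delta\|p\|_\Omega$, which implies (b). ∎

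If $k\ge1$, part (b) shows that $|Z|\ge n$. If $k=0$, we may reduce $n$ and the $n_j$ to at most $|Z|$ without changing the attainable values on $\Omega$.

We next choose interpolation nodes. Write $Z=\{z_1<\dots<z_M\}$, and take an integer $B\ge1$ such that all gaps exceed $2^{1-B}$. Define

$$G(z,w)=-\log|z-w|\quad(z\ne w),\qquad G(z,z)=B\log2,$$

and, for $S\subset Z$,

$$U_S(z)=\sum_{w\in S}G(z,w),\qquad\Gamma(S)=\max_SU_S-\min_{Z\setminus S}U_S.$$

Note that $|G|\le B$ and $M\le2^B$. Put $e_0=2B(2B+1)$.

**LEMMA 2.**

(a) *After $M(BP)^{O(1)}$ operations, a point can be inserted in or deleted from $S$, and any value $U_S(z)$, $z\in Z$, can be computed to within $M3^{-P}$, in $(BP)^{O(1)}$ operations each.*

(b) *Through $T$ insertions and deletions, one can maintain points $a\in S$ and $b\in Z\setminus S$ with $U_S(a)-U_S(b)\ge\Gamma(S)-e_0$, whenever both sets are nonempty, in $(M+T)B^{O(1)}$ operations.*

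**PROOF.** Store the dyadic subintervals of $[-1,1]$ of levels $0,\dots,B$ that meet $Z$. Each leaf contains one point. Call an interval *near* $z$ if $z$ lies in it or in an adjacent dyadic interval of the same length.

(a) For each interval $I$, with centre $c$, store $\sum_{w\in S\cap I}(w-c)^l$ for $0\le l\le P$. If $I$ is not near $z$ and $w\in I$, then

$$\log|z-w|=\log|z-c|-\sum_{l\ge1}\frac1l\Big(\frac{w-c}{z-c}\Big)^l,\qquad\Big|\frac{w-c}{z-c}\Big|\le\frac13.$$

There are $O(B)$ maximal intervals not near $z$, and they cover all but at most three leaves. Truncate the series on these intervals and treat the remaining leaves directly.

(b) Each interval $I$ holds a candidate maximizer of $U_S$ in $S\cap I$ and a candidate minimizer in $(Z\setminus S)\cap I$, when these sets are nonempty. To *rebuild* $I$ is to select the better candidates of its children, using values from (a) that are accurate to $1/2$. A leaf is rebuilt from its own point. Initially, all intervals are rebuilt from the leaves upward.

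Each interval also has a counter, initially zero. When $w$ is inserted or deleted, increase the counter of every interval $A$ near $w$. For every $l\ge0$ such that $2^l$ divides the new count, mark the descendants lying $l$ levels below $A$. Then rebuild the marked intervals from the leaves upward. A counter that reaches $T'$ causes at most $(B+1)T'$ marks, and an update affects $O(B)$ counters. This proves the operation count.

To bound the error, fix $I$. Since $I$ was last rebuilt, no update has been near it, so $S\cap I$ is unchanged. Assign each update $w$ in this period to the smallest ancestor $A$ of $I$ near $w$, and suppose $A$ lies $l\ge1$ levels above $I$. Then $\operatorname{dist}(w,I)\ge|A|/2$, so $G(\cdot,w)$ has oscillation at most $2^{1-l}$ on $I$. Fewer than $2^l$ updates are assigned to $A$, since otherwise $I$ would have been marked.

The total change of $U_S$ in this period therefore has oscillation at most $2B$ on $I$. By induction, the candidates at height $t$ are always within $t(2B+1)$ of optimal. The candidates at the root have the required property. ∎

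**LEMMA 3.** *For $1\le n\le M$, one can find in $MB^{O(1)}$ operations a set $S\subset Z$ of $n$ nodes whose Lagrange polynomials $\ell_a$, $a\in S$, satisfy*

$$\|\ell_a\|_Z\le\Lambda:=\exp(5e_0+2).$$

**PROOF.** We may assume $n<M$. Let $\mathcal E(S)=\frac12\sum_{z,w\in S}G(z,w)$, and let $\mathcal X(S)$ be its excess over the minimum among sets of size $n$. Then $\mathcal X\le n^2B$.

The number $G(z,w)$ is the mutual logarithmic energy of the uniform probability measures on the circles of radius $2^{-B}$ about $z$ and $w$. A signed combination of these measures with total mass zero has nonnegative energy [17, Lemma I.1.8]. Hence, for $|S'|=n$,

$$\mathcal E(S')\ge\mathcal E(S)+\sum_{S'\setminus S}U_S-\sum_{S\setminus S'}U_S,$$

and consequently $\mathcal X(S)\le n\max\{\Gamma(S),0\}$.

Start with any $S$ of size $n$. Take $a,b$ from Lemma 2, and compute $U_S(a)-U_S(b)$ to within $1$. If the result is at most $4e_0+1$, stop. In that case $\Gamma(S)\le5e_0+2$.

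Otherwise $\Gamma(S)>4e_0$, and we replace $a$ by $b$. The energy decreases by

$$U_S(a)-U_S(b)-G(a,a)+G(a,b)\ge\Gamma(S)-e_0-2B\ge\frac{\Gamma(S)}2\ge\max\Big\{1,\frac{\mathcal X(S)}{2n}\Big\}.$$

There are therefore at most $1+2n\log(n^2B)$ exchanges. At termination, for all $a\in S$ and $b\in Z\setminus S$,

$$\log|\ell_a(b)|=U_S(a)-U_S(b)-G(a,a)+G(a,b)\le\Gamma(S).\qquad∎$$

**THEOREM 1.** *Let $1\le n\le M$ and $0<\delta\le1/2$. In $M(B+\log(1/\delta))^{O(1)}$ operations, one can construct $S\subset Z$ with $|S|=n$ and a subspace $V\subset\mathbb R^Z$ of width $(B+\log(1/\delta))^{O(1)}$ with the following properties.*

(a) *Every vector in $\mathbb R^S$ extends uniquely to an element of $V$.*

(b) *If $v\in V$, and $p$ is the polynomial of degree less than $n$ equal to $v$ on $S$, then $\|v-p\|_Z\le\delta\|v\|_S$.*

**PROOF.** Take $S$ from Lemma 3, and let $\omega(y)=\prod_{a\in S}(y-a)$. For $z_j\in S$ and $z_i\notin S$,

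$$\ell_{z_j}(z_i)=\omega(z_i)\cdot\frac1{z_i-z_j}\cdot\frac1{\omega'(z_j)}.\tag{6}$$

We approximate each factor with relative error at most $\delta'=\delta/(7n\Lambda)$. Note that $\log(1/\delta')=O(B^2+\log(1/\delta))$.

The logarithms of the moduli of the outer factors are $-U_S(z_i)$ and $U_S(z_j)-G(z_j,z_j)$. They are supplied by Lemma 2(a), and the signs are found by counting nodes. Denote the resulting approximations by $\omega_i$ and $\mu_j$, and set $\mu_j=0$ for $z_j\notin S$.

For the middle factor, we use the trapezoidal rule as in [18]. By Poisson summation, for $t>0$ and $0<\rho\le1$,

$$\Big|t\sum_{l\in\mathbb Z}\rho e^{l\rho}\exp(-te^{l\rho})-1\Big|\le2\sum_{j\ge1}\Big(\frac{2\pi^2j/\rho}{\sinh(2\pi^2j/\rho)}\Big)^{1/2}=O(e^{-1/\rho}).$$

Take $1/\rho=O(\log(1/\delta'))$ and retain the terms with $|l\rho|=O(B+\log(1/\delta'))$. This gives a sum $\sum_lw_le^{-\lambda_lt}$ of $O((B+\log(1/\delta'))^2)$ terms that approximates $1/t$ with relative error $\delta'$ on $[2^{-B},2]$.

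Put $z_0=z_1$ and $z_{M+1}=z_M$. Define $V$ by the following equations, with states $(a_i^l,b_i^l)_l$:

$$\begin{aligned}
a_i^l&=e^{-\lambda_l(z_i-z_{i-1})}a_{i-1}^l+\mu_iv_i,&&a_0^l=0,\\
b_{i-1}^l&=e^{-\lambda_l(z_{i+1}-z_i)}b_i^l+\mu_iv_i,&&b_M^l=0,\\
v_i&=\omega_i\sum_lw_l\,(a_i^l-b_{i-1}^l)&&\text{if }z_i\notin S.
\end{aligned}$$

These equations have the form (4). Solving the two recursions shows that the values on $S$ are free, and that $v_i=\sum_{z_j\in S}\tilde\ell_{ij}v_j$ elsewhere. Here $\tilde\ell_{ij}$ is the product of the three approximate factors of (6). Its error is at most $7\delta'\Lambda=\delta/n$, and both assertions follow. ∎

We now construct the approximate problem. Set

$$W=3dDR^2,\quad W_1=3D^2W,\quad\Xi=\frac{8(N+1)W_1}{\varepsilon},\quad\varepsilon_1=\frac{\varepsilon}{2(2N+2+\Xi)},\quad\delta=\frac{\varepsilon_1}{3W}.$$

Let $D$ be the least integer satisfying the hypothesis of Lemma 1. Since $1/\delta$ is polynomial in $D,d,R,N$ and $1/\varepsilon$, we have $D=q+O(L)$, and we may take $B=O(L)$. Apply Theorem 1 with each $n_j$ to obtain $S_j$ and $V_j$.

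For $v\in V_1\times\dots\times V_d$ and a refined cell $J$, let $\mathcal A_J^f$ be the interpolant of the matrices $A_0(z)+\sum_jv_j(z)A_j(z)$ belonging to $f$, taken at the sample points of $J$. On a point cell, it is a single matrix. Define $\mathcal A_J^h$ and $\mathcal A_J^g$ in the same way. The approximate problem is

$$\min\ \alpha+\sum_{y\in\Omega_0}\gamma_y+\Xi\beta\tag{7a}$$

subject to

$$\mathcal A_J^f\preceq\alpha I,\quad\mathcal A_J^h\preceq\beta I\ \text{ throughout each }J,\qquad\mathcal A_{\{y\}}^g\preceq\gamma_yI\quad(y\in\Omega_0),\tag{7b}$$

$$v_j\in V_j,\qquad\|v_j\|_Z\le2R,\qquad|\alpha|,|\gamma_y|\le2W_1,\qquad0\le\beta\le2W_1.\tag{7c}$$

Under (7c), all the interpolants have norm at most $W$.

**THEOREM 2.** *Assume (A1)–(A3). Take a feasible point of (7) whose cost is within $\varepsilon/2$ of the minimum. Let $\hat x_j$ interpolate $v_j$ on $S_j$, and put $\hat F=\alpha+\sum\gamma_y+(N+1)\varepsilon_1$. Then*

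$$F(\hat x)\le\hat F\le F^\star+\varepsilon,\qquad\max_\Omega h(\hat x,\cdot)\le\varepsilon,\qquad\|\hat x_j\|_\Omega\le6DR.$$

**PROOF.** Let $v$ satisfy (7c), and let $x$ consist of its interpolants on the sets $S_j$. Theorem 1 gives $\|v_j-x_j\|_Z\le2R\delta$, so $\|x_j\|_\Omega\le6DR$ by Lemma 1(b). By Lemma 1(a), each $\mathcal A_J$ differs on $J$ from the corresponding matrix in (2) by at most

$$6dDR^2\delta+2dDR^2\delta\le\varepsilon_1.\tag{8}$$

This proves $F(\hat x)\le\hat F$ and $h(\hat x,\cdot)\le\beta+\varepsilon_1$.

Now take a minimizer $x^\star\in\Im$, and extend its values on $S_j$ to an element of $V_j$. These extensions are bounded by $2R$. By (8), they give a feasible point of (7) with

$$\alpha=\max_\Omega f(x^\star,\cdot)+\varepsilon_1,\qquad\gamma_y=g(x^\star,y)+\varepsilon_1,\qquad\beta=\varepsilon_1.$$

The point in the statement therefore has cost at most $F^\star+(N+1+\Xi)\varepsilon_1+\varepsilon/2$. Since $\beta\ge0$, we obtain $\hat F\le F^\star+\varepsilon$.

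Finally, $F^\star\le(N+1)W$, so

$$\Xi\beta\le F^\star+\varepsilon+2(N+1)W_1\le4(N+1)W_1.$$

Hence $\beta\le\varepsilon/2$, and $\beta+\varepsilon_1\le\varepsilon$. ∎

**LEMMA 4.** *Problem (7) is equivalent to the minimization of a linear function over $\mathcal L\cap\prod_iC_i$, with one stage for each refined cell, where the following hold for some $\tau=(mdDL)^{O(1)}$.*

(a) *The affine set $\mathcal L$ has width $\tau$.*

(b) *Each $C_i$ is convex and compact, has diameter $e^{O(L)}$, and has a self-concordant barrier of parameter at most $\tau$ whose gradient and Hessian cost $\tau^{O(1)}$ operations.*

(c) *A point $u^0\in\mathcal L$ is known such that $C_i$ contains the unit ball about $u_i^0$ for every $i$.*

*The construction takes $\tau^{O(1)}$ operations per stage.*

**PROOF.** On an interval cell, write $y=c+r\cos\vartheta$. Let $\Psi(\vartheta)$ be the block column with entries $I,e^{i\vartheta}I,\dots,e^{i(D-1)\vartheta}I$. By the matrix Fejér–Riesz theorem [19], a Hermitian trigonometric matrix polynomial of degree less than $D$ is positive semidefinite everywhere if and only if it equals $\Psi^*X\Psi$ for some Hermitian $X\succeq0$.

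Each inequality in (7b) thus becomes a system of linear equations, such as $\alpha I-\mathcal A_J^f=\Psi^*X\Psi$, together with $X\succeq0$. On a point cell, take $\Psi=I$. The trace of $X$ is the mean trace of $\Psi^*X\Psi$, so we may add the redundant bound $\operatorname{tr}X\le4mW_1$.

Order the cells from left to right. The variables of a stage are its samples of $v$, its matrices $X$, copies of $\alpha$ and $\beta$, and $\gamma_y$ if it is a point cell. The samples of a cell are consecutive in $Z$, so their stages in Theorem 1 can be merged by eliminating the intermediate states. Two further states carry $\alpha$ and $\beta$. This proves (a).

For (b), define $C_i$ by the scalar bounds and the conditions $X\succeq0$. Use the sum of the corresponding logarithmic and log-determinant barriers.

For (c), take $v=0$ and $\alpha=\beta=\gamma_y=W_1$. On an interval, place the Fourier coefficients of $\mathcal A_J$ in the first block row and column of a Hermitian matrix $X'$. Then $\mathcal A_J=\Psi^*X'\Psi$ and $\|X'\|\le2DW$. Choose $X=(W_1/D)I-X'$. On a point cell, choose $X=W_1I-\mathcal A_J$. In both cases $X\succeq I$ and $\operatorname{tr}X\le2mW_1$, which gives the required ball. ∎

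## 3. A PATH-FOLLOWING PROCEDURE

In this section, $M$ denotes the number of stages. We consider any problem

$$\min\{c\cdot u:\ u\in\mathcal L,\ u_i\in C_i,\ i=1,\dots,M\}\tag{9}$$

in which $\mathcal L$ has width $\tau$, the compact convex sets $C_i$ have barriers $\Phi_i$ as in Lemma 4(b), and $u^0$ is as in Lemma 4(c). Let $\Theta\ge2$ bound $\|c\|_2$ and the diameters of the $C_i$.

For a barrier $\Phi$ on $C$, let $\|\cdot\|_u$ be the norm defined by $\nabla^2\Phi(u)$, and $\|\cdot\|_u^*$ its dual. We use the following standard facts [20, Sections 4.1 and 4.2].

**(B1)** If $\|w-u\|_u\le\theta<1$, then $w$ is interior to $C$, the norms at $u$ and $w$ differ by a factor of at most $1/(1-\theta)$, and

$$\|\nabla\Phi(w)-\nabla\Phi(u)-\nabla^2\Phi(u)(w-u)\|_u^*\le\theta^2/(1-\theta).$$

**(B2)** We have $\|\nabla\Phi(u)\|_u^*\le\sqrt\tau$, and $\nabla\Phi(u)\cdot(w-u)\le\tau$ for all $w\in C$.

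**(B3)** If $\|e\|_u^*\le1/2$, there is an interior point $u'$ with $\nabla\Phi(u')=\nabla\Phi(u)+e$ and $\|u'-u\|_u\le1$.

Let $K\ge1$ be the least integer with $4^K\ge M$, and put

$$\eta=\frac1{300K^5},\quad\theta=6K^2\eta,\quad\xi=(4K+1)\eta,\quad\kappa=\frac\eta{4\sqrt{M\tau}},\quad t_*=\frac\eta{4\sqrt M\,\tau\Theta^2}.$$

For each stage, the procedure keeps an *anchor* $\bar u_i$ and *corrections* $r_i^0,\dots,r_i^K$. It also keeps scalars $t_0,t_1$ and $\sigma_0,\dots,\sigma_K\in[0,1]$. Let $c_i^0=-\nabla\Phi_i(u_i^0)$. The *current point* $u$ is defined as the minimizer over $\mathcal L$ of

$$Q(u)=\sum_i\Big[\tfrac12\|u_i-\bar u_i\|_{\bar u_i}^2+\Big(\nabla\Phi_i(\bar u_i)+t_0c_i^0+t_1c_i-\sum_l\sigma_lr_i^l\Big)\cdot u_i\Big].\tag{10}$$

It is not stored explicitly. From now on, unlabelled norms of stage vectors are taken at the anchors, and they are combined over stages by summing squares.

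### Computational Procedure

**STEP 0.** Set $\bar u=u^0$, $t_0=1$ and $t_1=0$. Set all corrections, all $\sigma_l$, and the iteration count $a$ to zero.

**STEP 1.** Increase $a$ by one, and decrease each positive $\sigma_l$ by $2^{-l}$. Then perform exactly one of the following:

(a) if $t_0>t_*$, multiply $t_0$ by $1-\kappa$;

(b) if $0<t_0\le t_*$, set $(t_0,t_1)=(0,t_*)$;

(c) if $t_0=0$, multiply $t_1$ by $1+\kappa$.

**STEP 2.** Let the *level* $j$ be the largest integer at most $K$ such that $2^j$ divides $a$. Obtain estimates $\tilde u_i$ with $\|\tilde u_i-u_i\|\le2K\eta$. If $j=K$, select all stages. Otherwise, select those with

$$\|\tilde u_i-\bar u_i\|>(K-j)\xi-2K\eta.$$

**STEP 3.** Erase all corrections of level $j$, and set $\sigma_j=1$. For each selected stage, compute $u_i$ and assign, in this order,

$$r_i^j:=\nabla\Phi_i(u_i)-\nabla\Phi_i(\bar u_i)-\nabla^2\Phi_i(\bar u_i)(u_i-\bar u_i)+\theta\sum_{l\ne j}\sigma_lr_i^l,$$

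$$r_i^l:=(1-\theta)r_i^l\quad(l\ne j),\qquad\bar u_i:=u_i.$$

**STEP 4.** If $t_1\ge4M\tau\Theta$, return $u$. Otherwise, go to Step 1.

**LEMMA 5.** *Step 3 does not change $u$. Moreover,*

(a) *Step 1 moves $u$ by at most $\eta$;*

(b) *$\|u_i-\bar u_i\|\le\theta$ always, and $\|u_i-\bar u_i\|\le(K-j)\xi$ at the end of an iteration of level $j$;*

(c) *an iteration of level $j$ selects at most $4^j$ stages;*

(d) *$\|r_i^l\|^*\le2\theta^2$ always.*

**PROOF.** Initially $u=u^0$. We argue by induction on $a$, regarding Step 0 as an iteration of level $K$.

Before Step 1, put

$$p_i=\nabla\Phi_i(\bar u_i)+e_i,\qquad e_i=\nabla^2\Phi_i(\bar u_i)(u_i-\bar u_i)-\sum_l\sigma_lr_i^l.$$

Then $\|e_i\|^*\le\theta+2(K+1)\theta^2\le1/2$, and hence $\|p\|^*\le2\sqrt{M\tau}$. Optimality in (10) gives

$$(t_0c^0+t_1c+p)\cdot(w-u)=0,\qquad\forall\,w\in\mathcal L.\tag{11}$$

A change in the linear term of $Q$ moves its minimizer by the dual norm of that change, restricted to the directions of $\mathcal L$. At most $4^l$ corrections of level $l$ are nonzero, so the changes in the $\sigma_l$ contribute at most

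$$\sum_{l=0}^K2^{-l}\cdot2^l\cdot2\theta^2\le144K^5\eta^2\le\eta/2.$$

At most one of $t_0,t_1$ is nonzero. By (11), Step 1(a) or 1(c) therefore contributes at most $\kappa\|p\|^*\le\eta/2$. For Step 1(b), note that $\|\cdot\|^*\le\Theta\|\cdot\|_2$ by (B1), and $\|c_i^0\|_2\le\tau$ by (B2). Its contribution is at most $t_*(\sqrt M\tau\Theta+\Theta^2)\le\eta/2$. This proves (a), and gives $\|u_i-\bar u_i\|\le K\xi+\eta\le\theta$ after Step 1.

Assertion (c) is clear for $j=K$, so let $j<K$. A selected stage satisfies

$$\|u_i-\bar u_i\|>(K-j)\xi-4K\eta=(K-j-1)\xi+\eta.$$

Iteration $a-2^j$ had level greater than $j$, and at its end this quantity was at most $(K-j-1)\xi$. A change of anchor resets the quantity to zero. Thus a selected stage has travelled more than $\eta$ in the last $2^j$ moves, each move being measured at the anchor then in use. By (a), the vector of distances travelled has Euclidean norm at most $2^j\eta$. This proves (c).

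Iterations of level $j$ are at least $2^j$ apart, so $\sigma_j=0$ on entering Step 3. Erasing the corrections and resetting $\sigma_j$ therefore has no effect on $Q$. Substitution shows that the remaining assignments preserve $\nabla Q(u)$, so $u$ is unchanged. The selection rule now gives the second part of (b).

By (B1), the factor $1-\theta$ compensates for the change of norm in the old corrections. A new correction has norm at most

$$\frac1{1-\theta}\Big(\frac{\theta^2}{1-\theta}+2K\theta^3\Big)\le2\theta^2.$$

This proves (d). ∎

**LEMMA 6.** *The initialization, $T$ iterations and the final output can be carried out in $(M+T\sqrt M)(\tau+K)^{O(1)}$ operations.*

**PROOF.** Translate so that $u^0=0$. The spaces $E_i$ may then be replaced by their linear parts. Up to a constant, term $i$ of (10) is a positive definite quadratic form in $u_i$ plus a bilinear form in $u_i$ and the vector $\pi=(1,t_0,t_1,\sigma_0,\dots,\sigma_K)$.

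*Representation.* Build a balanced binary tree on the stages, of height at most $2K$. An *input* of a node $I=\{i_1,\dots,i_2\}$ is a vector $z=(s_{i_1-1},s_{i_2},\pi)$ whose end states are compatible with (4) on $I$. With $\pi$ unrestricted, the inputs form a fixed subspace.

For each input, the terms of $Q$ belonging to $I$ have a unique minimizer $u_I(z)$ subject to (4), and it is linear in $z$. At $I$, store

- the subspace of inputs;
- the minimum value, as a quadratic form in $z$;
- the quadratic form $|z|_I^2=\|u_I(z)\|^2$;
- for each child $J$, a linear map $T_J$ giving its input at a minimizer, so that $u_I(z)$ restricted to $J$ equals $u_J(T_Jz)$.

These objects are obtained from those of the children by minimizing a convex quadratic in the middle state, subject to linear equations. If that state is not unique, a generalized inverse gives a linear choice. The cost is $(\tau+K)^{O(1)}$ per node. The input of the root is found in the same way, by minimizing over $s_0$ and $s_M$.

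Changing $\pi$ alters none of the stored objects. Changing an anchor or a correction requires recomputation only on the path from that leaf to the root.

*Estimates.* Each node also stores the input $\tilde z_I$ of its last visit. A *sweep* visits the root with its current input. A visit to $I$ with input $z$ sets $\tilde z_I=z$. It then visits each child $J$, with input $T_Jz$, if $J$ is flagged or if $|T_Jz-\tilde z_J|_J>\eta$. A visited leaf sets $\tilde u_i$ to the exact value $u_i$. Flags last for one sweep, and the first sweep flags all nodes.

Provided that all recomputed nodes are flagged, every parent $I$ and child $J$ satisfy $|T_J\tilde z_I-\tilde z_J|_J\le\eta$ after a sweep. Summing along the path from the root to $i$ gives $\|u_i-\tilde u_i\|\le2K\eta$.

Each iteration uses three sweeps. The first follows Step 1 and supplies the estimates. The selected stages are then read from a heap ordered by $\|\tilde u_i-\bar u_i\|$. The second sweep flags the paths to these stages and supplies their exact values. The third follows Step 3 and flags all recomputed nodes.

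*Cost.* By Lemma 5(c), the total number of selections and erasures is $O(\sum_{j\le K}T2^{-j}4^j)=O(T\sqrt M)$. Hence there are $O(KT\sqrt M)$ recomputations and flagged visits after the initialization.

If an unflagged node $J$ other than the root is visited, its data have not changed since its previous visit. The restriction of $u$ to $J$ has therefore moved by more than $\eta$ since then. The nodes at one depth are disjoint, and there are at most $M$ of them. By Lemma 5(a) and the Cauchy–Schwarz inequality, their movements in one iteration sum to at most $\sqrt M\eta$. Each depth thus receives at most $T\sqrt M$ such visits. A final sweep with all nodes flagged produces the output. ∎

**THEOREM 3.** *Under the assumptions stated with (9), the procedure returns a feasible point whose cost is within $1/\Theta$ of the minimum, in $M(\tau+\log(M\Theta))^{O(1)}$ operations.*

**PROOF.** The number of iterations is $T=O(K^5\sqrt{M\tau}\log(M\tau\Theta))$, so Lemma 6 gives the operation count. Feasibility follows from Lemma 5(b) and (B1).

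At termination, define $p_i$ as in the proof of Lemma 5. By (B3), $p_i=\nabla\Phi_i(u_i')$ for some $u_i'$ with $\|u_i'-\bar u_i\|\le1$. For any feasible $w$, (B2) gives

$$p_i\cdot(w_i-u_i)\le\tau+\|p_i\|^*\|u_i'-u_i\|\le\tau+\big(\sqrt\tau+\tfrac12\big)(1+\theta)\le4\tau.$$

Since $t_0=0$, equation (11) yields $c\cdot(u-w)\le4M\tau/t_1\le1/\Theta$. ∎

We can now state the main result.

**THEOREM 4.** *Assume (A1)–(A3), and let $0<\varepsilon\le1/2$. A deterministic algorithm computes, in*

$$(kn+N)\,\big(md(q+1)L\big)^{O(1)}$$

*real arithmetic operations, polynomials $\hat x_j$ of degree less than $n_j$ and a number $\hat F$ such that*

$$F(\hat x)\le\hat F\le F^\star+\varepsilon,\qquad h(\hat x,y)\le\varepsilon\quad\forall\,y\in\Omega,$$

*and $\|\hat x_j\|_\Omega=O((q+L)R)$.*

**PROOF.** Construct (7) by Theorem 1 and put it in the form (9) by Lemma 4. It has $O(N+kn\log2n)$ stages, and $\tau=(md(q+1)L)^{O(1)}$. Apply Theorem 3 with $\Theta=e^{O(L)}$ chosen to be at least $2/\varepsilon$, and then apply Theorem 2. This gives the values of $\hat x_j$ on $S_j$. Its coefficients follow by fast interpolation in $O(n\log^2 2n)$ operations. ∎

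**REMARK 1.** Suppose that some $x^0\in\Im$ satisfies $h(x^0,\cdot)\le-s$ on $\Omega$, where $s\in(0,1]$ is known. Then $\hat x$ can be made exactly feasible, with $L$ increased by $O(L+\log(1/s))$. To see this, note that $|F|\le F_0:=(N+1)(d+1)R^2$ on $\Im$, and put $\varepsilon'=s\varepsilon/(4F_0)$. Apply Theorem 4 to $h+\varepsilon'$, with tolerance $\varepsilon'$ and bound $R+1$. The point $(1-\varepsilon'/s)x^\star+(\varepsilon'/s)x^0$ is feasible for this problem and has cost at most $F^\star+\varepsilon/2$.

## 4. EXAMPLES

**EXAMPLE 1.** Let $\Omega$ satisfy (A1), and let $b$ be a piecewise polynomial of degree $q$ on its cells, with $\|b\|_\Omega\le1$. Consider

$$\min_{\deg x<n}\ \max_{y\in\Omega}|b(y)-x(y)|.$$

A best approximation satisfies $\|x\|_\Omega\le2$, so we may take $R=2$ for every $\Omega$. Theorem 4 gives an error within $\varepsilon$ of the optimum in

$$(kn+N)\Big((q+1)\log\frac{2nN}{\Delta\varepsilon}\Big)^{O(1)}$$

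operations. On a finite set, this is $N\log^{O(1)}(2N/(\Delta\varepsilon))$ for every $n\le N$.

The same bound on a finite set applies to minimizing $\sum_y\max\{|b(y)-x(y)|-\alpha,0\}$ for $0\le\alpha\le1$, because a minimizer is bounded by $N+2$. This is the discrete form of the auxiliary problem of [1]. The case $\alpha=0$ is least absolute deviation fitting.

**EXAMPLE 2.** Let $T_1,T_2,T_3$ be real finite impulse response transfer matrices of fixed size and order at most $n$, with coefficients bounded by $R_0\ge1$. We seek such a matrix $X$, of order at most $2n$, that minimizes

$$\max_\omega\ \sigma_{\max}\big((T_1+T_2XT_3)(e^{i\omega})\big)$$

over $k\ge1$ frequency bands in $[0,\pi]$, subject to a fixed number of bounds of the same form on these bands. This is a finite impulse response version of the problem in [2]. Assume that some optimal $X$ has coefficients bounded by $R_0$, and that the cosines of the band edges are multiples of $2^{-b_0}$.

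Put $y=\cos\omega$. Each entry of $e^{in\omega}X(e^{i\omega})$ has the form $x_1(y)+i\sqrt{1-y^2}\,x_2(y)$, where $x_1,x_2$ are arbitrary real polynomials of degrees at most $n$ and $n-1$. A Hermitian dilation then gives the form (2). The entries of its coefficient matrices are $p_1+\sqrt{1-y^2}\,p_2$, where $p_1,p_2$ have degree $O(n)$. These polynomials and the optimal unknowns are bounded by $(2nR_0)^{O(1)}$ on $[-1,1]$.

Let $L'=b_0+\log(2nR_0/\varepsilon)$. Replace $p_1,p_2$ by the local interpolants of Lemma 1 on $[-1,1]$, computed by fast multipoint evaluation. Replace the square root by Taylor polynomials on cells that halve toward $\pm1$, and by zero on the two end cells. For any fixed $C$, accuracy $e^{-CL'}$ requires degree $O(L')$ and $O(n\log2n+L')$ cells, with dyadic endpoints of $O(L')$ bits.

The bound on $\hat x$ in Theorem 4 controls the effect of this change of data. The design problem is therefore solved, with cost and constraints accurate to $\varepsilon$ at every frequency in the bands, in $kn\,(L')^{O(1)}$ operations.

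**EXAMPLE 3.** With $b$ as in Example 1, let $\alpha^\star$ be the least value of $\|b-x_1/x_2\|_\Omega$ over polynomials of degree less than $n$ with $1\le x_2\le R_0$ on $\Omega$, where $R_0\ge2$. This problem is not convex. As in [1], we fix a level $\alpha\in[0,1]$, and we take

$$f=|bx_2-x_1|-\alpha x_2,\qquad g=0,\qquad h=\max\{1-x_2,\ x_2-R_0\}.$$

Remark 1 applies with $R=2R_0$, $x^0=(0,3/2)$ and $s=1/2$. If $\alpha\ge\alpha^\star$, then $F^\star\le0$, so $\hat F\le\varepsilon$. Whenever $\hat F\le\varepsilon$, the computed quotient has error at most $\alpha+\varepsilon$. Bisection on $\alpha$ therefore gives error at most $\alpha^\star+2\varepsilon$, within the operation count (3).

## 5. CONCLUSION

Under (A1)–(A3), a functional inequality constrained minimax problem over univariate polynomials can be approximated by a convex control problem with few states, and this problem can be solved deterministically in nearly linear arithmetic time. For fixed $k,m,d,q$, the operation count equals the combined size of the input and output up to a power of $L$. In particular, a best uniform polynomial approximation can be computed to additive accuracy $\varepsilon$ at the cost of interpolation, up to such a factor.

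The power of $L$ in our proof is large, and no claim of practical speed is made. We have not treated finite precision, general linear constraints on the coefficients, or rational approximation without a bound on the range of the denominator.
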